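# Fractional Powers of the Likelihood in Latent State Models: Sharp Limits to Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

MCMC maximum likelihood raises the likelihood of a latent state model to an integer power $J$ by copying the states $J$ times. We ask what else augmentation can achieve. We allow every augmentation whose latent variable separates the parameter from the data, and measure its size by the information that this variable carries. For models with $r$ states there is a dichotomy. Power series with nonnegative coefficients can be approximated by mixtures of copies, using $O(\log r)$ nats. Every other transformation of the likelihood requires order $r$ nats, hence exponentially many states, in some model. For non-integer $J>0$ with fractional part $\beta$, we exhibit a model in which the smallest multiplicative error attainable with $H$ nats is of exact order $(r/H)^{\gamma}$, for $H$ between orders $\log r$ and $r$. Here $\gamma=1-J$ if $J<1$, and $\gamma=\beta(1-\beta)$ if $J>1$. A simple construction keeps the error below $2r^\gamma$ in every model. We also give a lower bound in total variation, and applications to hidden Markov, stochastic volatility and jump models.

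**JEL Classification:** C11, C13, C15, C63

**Key words:** MCMC, Maximum Likelihood, Data Augmentation, Data Cloning, Tempering, Nonnegative Rank.

## 1 Introduction

Simulation-based inference uses powers of the likelihood in three ways. Large powers concentrate on the maximum likelihood estimate. Powers between zero and one bridge the prior and the posterior, as in Friel and Pettitt (2008). Fractional powers also guard against misspecification, as in Grünwald and van Ommen (2017). All three are awkward in latent state models, where the likelihood $\mathcal L$ is a sum over unobserved states.

Jacquier, Johannes and Polson (2007), hereafter JJP, resolve the difficulty for integer powers. With $J$ copies of the states, the parameter has marginal density proportional to $\mathcal L^J$, and the Gibbs sampler keeps its form.[1] Nothing comparable is available between the integers. Johansen, Doucet and Davy (2008) fill the gaps by tempering the complete-data density of one copy, but the resulting marginal is not $\mathcal L^J$. Could a cleverer choice of latent variables give $\mathcal L^{1/2}$, or some other useful function of $\mathcal L$?

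This paper shows that, in general, it could not. We let the new latent variable be arbitrary, discrete or continuous, and designed with full knowledge of the model. We require only that it separate the parameter from the data, as the original state does. Our results are as follows.

First, copying is essentially the only general construction. Either a function of the likelihood is a nonnegative mixture of integer powers, or there are $r$-state models in which approximating it takes $e^{\Omega(r)}$ states. Second, we determine how well a non-integer power can be approximated at each size. The worst-case error grows like $r^\gamma$, up to a logarithm, for all augmentations of polynomial size. For $J>1$ the optimal exponent is at most $1/4$, and a mixture of two tempered constructions attains it. Third, an exponential obstruction, now in $\sqrt r$, remains when we only ask for a posterior that is close in total variation.

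Our lower bounds belong with those for nonnegative rank and for the common information of Wyner (1975). The closest results concern set disjointness: Razborov (1992), Bar-Yossef et al. (2004), Fiorini et al. (2015), Braverman and Moitra (2013), and Braun and Pokutta (2016). In our terms, they show that a small representation of a function of the intersection size forces that function to be nearly *nondecreasing*. This says nothing about $\mathcal L^{1/2}$. We prove that finite differences of *every order* must be nearly nonnegative. We borrow the conditioning and the cut-and-paste identity of Bar-Yossef et al. The use of Hilbert space inequalities in such arguments also appears in Andoni, Jayram and Pătraşcu (2010). The lifting theorems of Göös et al. (2016) and Kothari, Meka and Raghavendra (2017) are more general in scope. They enlarge the state space polynomially, and so give neither a bound linear in $r$ nor the exponent $\gamma$.

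The class of functions that we obtain is familiar elsewhere. It is the class that preserves positive definiteness entrywise, see Schoenberg (1942) and FitzGerald and Horn (1977), and our proof works by uncovering a positive definite matrix. Hertrampf, Vollmer and Wagner (1995) find a similar class in counting complexity. Jacob and Thiery (2015) conjecture that the same power series characterize nonnegative unbiased estimation from nonnegative inputs. Their question places no limit on the number of draws, and we do not address it.[2]

Our results concern representations. They do not bound mixing times, and they do not constrain an algorithm that evaluates $\mathcal L$ directly.

Section 2 gives the framework and the main theorems. Section 3 treats hidden Markov and stochastic volatility models, and Section 4 a multivariate jump model. Section 5 concludes. Proofs are in the Appendix.

[1] The same device appears in Doucet, Godsill and Robert (2002) and Gaetan and Yao (2003), and as data cloning in Lele, Dennis and Lutscher (2007).

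[2] Unbiased estimators that may be negative are available much more widely, see Chopin, Crucinio and Singh (2024). They do not define a joint distribution.

## 2 Augmentation of a Transformed Likelihood

An *$r$-state likelihood* is a function

$$\mathcal L(\theta,y)=\sum_{x=1}^r p(x|\theta)\,p(y|x), \tag{1}$$

where $p(y|x)$ is a density with respect to some measure. An *augmentation* is a representation of a finite function $M$ as

$$M(\theta,y)=\int a_w(\theta)\,b_w(y)\,\nu(dw),\qquad a_w,b_w\ge 0, \tag{2}$$

with $\nu$ a $\sigma$-finite measure. Given a dominating density $\mu(\theta)$, it defines a Gibbs sampler on $(\theta,W)$ whose $\theta$-marginal is proportional to $\mu M$. The parameter step draws from $\mu(\theta)a_w(\theta)$ and does not involve the data. This is a sufficient augmentation in the language of Yu and Meng (2011). The volatility parameters and the jump intensity in JJP are updated in this way.

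The state step draws $W$ from $a_w(\theta)b_w(y)\nu(dw)/M(\theta,y)$. We measure the size of (2) by the capacity of this step,

$$H=\sup I\big(W;(\theta,Y)\big). \tag{3}$$

Here $I$ is mutual information, and the supremum is over finitely supported laws of $(\theta,Y)$ on $\{M>0\}$. We call $H$ the *information* of the augmentation. If $W$ takes $R$ values then $H\le\log R$. In particular, $J$ copies give $M=\mathcal L^J$ with $H\le J\log r$.

Multiplying $M$ by a positive function of $\theta$ and a positive function of $y$ does not change $H$. We say that $M$ has *ratio* $K$ if, after such a rescaling,

$$\mathcal L^J\le M\le K\mathcal L^J\quad\text{for all }(\theta,y).$$

### 2.1 The Choice of Model

Some models have cheap fractional powers. In a Gaussian location model, for instance, it suffices to divide the variances by $J$. A lower bound must therefore name a model, and ours is a simple case of missing data.

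The parameter $\theta$ is a string of $n$ letters from an alphabet of size $q\ge3$. The state is $X=(i,\theta_i)$, where the position $i$ is uniform. The observation $y$ is a uniformly random string, except that $y_i=\theta_i$. There are $r=qn$ states, and

$$\mathcal L(\theta,y)=\frac{A(\theta,y)}{n\,q^{n-1}},\qquad A(\theta,y)=\#\{i:\theta_i=y_i\}. \tag{4}$$

We call this the *agreement model*. Its likelihood is that of one multinomial draw which is known only to lie in a given set of cells. The useless augmentation $W=\theta$ represents any function exactly, with $H\le n\log q$. For $q=3$, a bound $H\ge cn$ thus says that one cannot do essentially better than copy the whole parameter.

### 2.2 Limits of Augmentation

#### 2.2.1 General transformations

**Theorem 1:** *Let $f:[0,\infty)\to[0,\infty)$ be any function.*

*(i) Suppose that $f(x)=\sum_{m\ge0}c_mx^m$ for all $x\geq0$, with all $c_m\ge0$. For any $B,\epsilon>0$ there is an integer $D$ such that every $r$-state likelihood has an augmentation with at most $(D+1)r^D$ states and $|M-f(\mathcal L)|\le\epsilon$ wherever $\mathcal L\le B$.*

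*(ii) Otherwise there are $B,\epsilon,c>0$ with the following property. For every large $r$ there is an $r$-state likelihood for which any augmentation with $|M-f(\mathcal L)|\le\epsilon$ wherever $\mathcal L\le B$ has $H\ge cr$.*

**Proof:** See the Appendix.

The augmentation in (i) is that of JJP with a random number of copies. Case (ii) includes every non-integer positive power, as well as $\log(1+x)$, $1/(1+x)$ and $\min(x,1)$. No transformation has an intermediate worst-case cost.

#### 2.2.2 Non-integer powers

From now on $J=j+\beta$, where $j\ge0$ is an integer and $0<\beta<1$. Put

$$\gamma=\begin{cases}1-J,& J<1,\\ \beta(1-\beta),& J>1.\end{cases}$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $J$.

**Theorem 2:** *(i) Every $r$-state likelihood has an augmentation with at most $2r^{j+1}$ states and ratio $2r^\gamma$.*

*(ii) In the agreement model with $q=3$, every augmentation with ratio $K$ and information $H$ satisfies*

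$$K\ \ge\ c\left(\frac{n}{1+H+\log K}\right)^{\gamma}. \tag{5}$$

*(iii) In that model, for $n\geq 2$ and $C\log n\le H_0\le n$, the smallest ratio attainable with information at most $H_0$ lies between $c(n/H_0)^\gamma$ and $C(n/H_0)^\gamma$.*

**Proof:** See the Appendix.

Thus $\mathcal L^2$ has an exact representation with $r^2$ states, while matching $\mathcal L^{3/2}$ to within any fixed factor can take $e^{\Omega(r)}$ states. With polynomially many states, the best worst-case ratio for $\mathcal L^{3/2}$ is $r^{1/4}$, up to a logarithmic factor.

A ratio bound constrains every pair $(\theta,y)$, however unlikely. The next result asks only for closeness in distribution.

**Theorem 3:** *Consider the agreement model with $q=n$, so that $r=n^2$. There is an $\epsilon>0$, depending only on $J$, such that for all large $n$ each of the following implies $H\ge c\sqrt r$.*

*(i) The distributions of $(\theta,y)$ proportional to $M$ and to $\mathcal L^J$ are within $\epsilon$ in total variation.*

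*(ii) The distributions of $\theta$ given $y$ proportional to $M$ and to $\mathcal L^J$ are within $\epsilon$ in total variation, on average over uniform $y$.*

**Proof:** See the Appendix.

Under a uniform prior, $y$ is uniform. Part (ii) therefore says that the tempered posterior is missed for typical data.

The three lower bounds share one idea. If $W$ carries little information, it hardly notices a change in a few random letters of $\theta$ that creates no agreement. The same holds for $y$. The product form of (2) then makes the averages of $M$, over suitably chosen pairs of strings, close to a Gram matrix. Positive definiteness of this matrix forces the finite differences of $M$, as a function of $A$, to be nearly nonnegative. But the difference of order $j+2$ of $A^J$ is negative.

### 2.3 Details of the Optimal Construction

Write $z_x=p(x|\theta)p(y|x)$ and $S_p=\sum_xz_x^p$. Each $S_p$ is an augmentation with $r$ states. The construction of Johansen, Doucet and Davy (2008) has marginal $\mathcal L^jS_\beta$, with ratio $r^{1-\beta}$. For $J<1$ it already has the optimal exponent. For $J>1$ we use

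$$M=\mathcal L^{j-1}S_{1+\beta}+r^{\beta-1}\mathcal L^{j}S_\beta. \tag{6}$$

The first term has $j$ copies, the last raised to the power $1+\beta$. The second has $j+1$ copies, the last raised to the power $\beta$. The first underweights parameters for which the smoothing distribution is diffuse, and the second underweights those for which it is concentrated.

Given the copies, the density of $\theta$ is $\mu(\theta)$ times a product of powers of $p(x|\theta)$, with exponents summing to $J$. Conjugate updates are therefore preserved. Given $\theta$, the two terms can be connected by Metropolis moves that add or delete a copy.

## 3 Application to Hidden Markov and Stochastic Volatility Models

### 3.1 Hidden Markov Models

In a time series, the state at a given date separates the past from the future. This is again the structure (2), with the two halves of the sample in the roles of $\theta$ and $y$.

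Let the state be a season $D_t\in\mathbb Z/n\mathbb Z$, which advances by one each period, together with a fixed letter. Start both from the uniform distribution. The observation is the fixed letter when $D_t=0$, and an independent uniform letter otherwise. This is a stationary hidden Markov model with $r=qn$ states. If $u$ and $v$ are the first and second halves of a sample of length $2n$, then $p(u,v)=q^{1-2n}A(u,v)/n$.

**Corollary 1:** *Let $\tilde p$ be the law of $2n$ observations from any hidden Markov model with $R$ states, possibly with time-varying transitions and emissions. If $q=3$ and $\tilde p$ is within ratio $K$ of $p^J$, then*

$$\log R\ge cK^{-1/\gamma}r-1-\log K.$$

*If $q=n$ is large and $\tilde p$ is within the $\epsilon$ of Theorem 3 of the law proportional to $p^J$, in total variation, then $\log R\ge c\sqrt r$.*

**Proof:** Conditioning on the state at date $n$ gives an augmentation with $H\le\log R$. Apply Theorems 2 and 3. ∎

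### 3.2 Stochastic Volatility

The stochastic volatility model has few parameters, so the preceding bounds do not apply to it. There is, however, an elementary bound for a narrower class of constructions. These use the law of the states only through draws, as JJP do.

Fix $\theta$ and $y$. Let $P$ be the law of the latent path, let $g(x)=p(y|x,\theta)$, and put $\lambda(P')=\int g\,dP'$, with $0<\lambda(P)<\infty$. An *$N$-copy rule with ratio $K$* is a function $\Phi\ge0$ of $N\geq1$ paths such that

$$\lambda(P')^J\le\int\Phi\,d(P')^{\otimes N}\le K\lambda(P')^J \tag{7}$$

for every law $P'$ with a bounded density relative to $P$. For integer $J$, the product of $J$ values of $g$ is such a rule with $K=1$.

**Proposition 1:** *Let $J$ be non-integer and $m>0$. Let $\alpha$ be the probability that $g\le m\lambda(P)$ under the smoothing distribution $g\,dP/\lambda(P)$. Every $N$-copy rule with ratio $K$ satisfies*

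$$1\le K\left[2^J(2\alpha)^\beta+2(2N/m)^{1-\beta}\right].$$

**Proof:** See the Appendix.

Now let $Y_t=e^{X_t/2}\varepsilon_t$, where $X$ is a stationary nondegenerate Gaussian autoregression of order one and the $\varepsilon_t$ are independent standard normals, independent of $X$. Let $T$ observations be generated at $\theta$, and write $\mathsf h$ for differential entropy. The ergodic theorem gives $T^{-1}\log g(X)\to-\mathsf h(Y_1|X_1)$. The Shannon–McMillan–Breiman theorem for densities (Barron, 1985) gives $T^{-1}\log\lambda(P)\to-\bar{\mathsf h}$, where $\bar{\mathsf h}$ is the finite entropy rate of $Y$. Since conditioning reduces entropy,

$$\kappa:=\bar{\mathsf h}-\mathsf h(Y_1|X_1)\ge \mathsf h(Y_1|X_0)-\mathsf h(Y_1|X_1)>0.$$

For $\eta>0$ and $m=e^{(\kappa-\eta/2)T}$, it follows that $\alpha\to0$ in probability. Hence, for fixed $K$ and non-integer $J$, with probability tending to one every rule with ratio $K$ needs at least $e^{(\kappa-\eta)T}$ copies. The exponent $\kappa$ is the one that governs importance sampling of the whole path, see Chatterjee and Diaconis (2018).

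## 4 Application to a Multivariate Jump Model

Consider one period of returns on $r\ge3$ assets, at most one of which jumps. The diffusive shocks are independent standard normals. The jump size is $N(\mu_z,\sigma_z^2)$, with known $\mu_z$ and $\sigma_z>0$. Asset $x$ jumps with probability $\theta_x\ge0$. These intensities are unknown, and their sum is at most a fixed $\bar\lambda\in(0,1)$. The likelihood is

$$\mathcal L(\theta,y)=\phi(y)\Big[1-\sum_x\theta_x+\sum_x\theta_x\,\ell(y_x)\Big],$$

where $\phi$ is the standard normal density on $\mathbb R^r$, and $\ell$ is the ratio of the $N(\mu_z,1+\sigma_z^2)$ density to the $N(0,1)$ density.

For integer $J$, the copies of the jump indicator carry at most $J\log(r+1)$ nats. For other powers, the full force of Theorem 2 applies.

**Corollary 2:** *For non-integer $J>0$, every augmentation of this model with ratio $K$ and information $H$ satisfies $K\ge c\,\big(r/(1+H+\log K)\big)^\gamma$.*

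**Proof:** See the Appendix.

## 5 Conclusion

The restriction to integers in MCMC maximum likelihood reflects a limit of data augmentation itself. Among augmentations that separate the parameter from the data, mixtures of copies produce every transformation of the likelihood that can be approximated at subexponential size in all models. Between the integers, the worst-case error is governed by the exponent $\gamma$, which simple tempered constructions attain.

Two questions remain. One is how the error accumulates over many observations that share a parameter. The other is whether similar bounds hold for non-centered augmentations, in which the parameter step also uses the data.

## Appendix: Proofs

### A.1 The difference inequality

Let $M(u,v)=\int a_w(u)b_w(v)\nu(dw)$ be an augmentation with information $H$, defined on pairs of strings of length $n$ over $q\ge3$ letters. Call $\{A(u,v)=k\}$ *level* $k$, and let $F(k)$ be the average of $M$ on that level.

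Choose any caps $\Lambda_k>0$. Write $F(k)=F^-(k)+F^+(k)$, where the two terms are the level averages of $M\mathbf 1\{M\le\Lambda_k\}$ and $M\mathbf 1\{M>\Lambda_k\}$. For an integer $h\ge1$ define $\Delta_hF(s)=F(s+h)-F(s)$ and

$$\mathcal E(k)=4F^+(k)+5F^-(k)\sqrt{\frac hn\Big(H+\log\frac{\Lambda_k}{F^-(k)}\Big)}.$$

The last term is zero if $F^-(k)=0$. Since $t^2\log(1/t)\le1$ on $(0,1]$,

$$\mathcal E(k)\le4F^+(k)+5\Lambda_k\sqrt{h(H+1)/n}. \tag{8}$$

**Lemma:** *For integers $s\ge0$ and $h,d\ge1$ with $s+dh\le n/3$,*

$$\Delta_h^dF(s)\ \ge\ -\,d\,4^d\max_{0\le l\le d}\mathcal E(s+lh).$$

**Proof:** *Step 1: a random design.* Partition the positions uniformly at random into sets $I_0,I_1,\dots,I_d,U,V$. Here $|I_0|=s$, $|I_l|=h$ for $l\geq1$, and $|U|$ and $|V|$ differ by at most one. Then $|U|+h$ and $|V|+h$ are at least $n/3$. Independently for each position $i$, draw a uniform ordered triple $(u_i,v_i,c_i)$ of distinct letters. Let $\xi$ denote all these variables, and $\mathbb P$ their law.

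For $\sigma\in\{0,1\}^d$, let $u^\sigma$ be the string equal to $c_i$ on $I_0$ and on each $I_l$ with $\sigma_l=1$, and to $u_i$ elsewhere. Define $v^\tau$ in the same way from the $v_i$. The two strings agree exactly on $I_0$ and on the blocks with $\sigma_l=\tau_l=1$. By symmetry, $(u^\sigma,v^\tau)$ is uniform on level

$$k(\sigma,\tau)=s+h\,|\sigma\wedge\tau|.$$

Let $\omega$ record the partition, the triples on $I_0\cup\dots\cup I_d$, the letters $v_i$ for $i\in U$, and the letters $u_i$ for $i\in V$. Given $\omega$, the string $u^\sigma$ is random only on $U$, and $v^\tau$ only on $V$, so they are independent. Put

$$\bar a_\sigma=E[a_w(u^\sigma)|\omega],\qquad \bar b_\tau=E[b_w(v^\tau)|\omega].$$

In what follows, $\int$ denotes integration over $w$ and $\omega$. Then

$$\int\bar a_\sigma\bar b_\tau=F(k(\sigma,\tau)). \tag{9}$$

*Step 2: switching one block.* Suppose that $\sigma_l=\tau_l=0$. Let $\sigma'$ be $\sigma$ with its $l$th entry changed to one, and let $k=k(\sigma,\tau)$. We claim that

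$$\int|\bar a_{\sigma'}-\bar a_\sigma|\,\bar b_\tau\le\mathcal E(k). \tag{10}$$

Write $I=I_l$ and $U'=U\cup I$. Obtain $\omega'$ from $\omega$ by forgetting the letters $u_i,c_i$ on $I$, and by forgetting which subset of $U'$ is $I$. Given $\omega'$, the set $I$ is a uniform $h$-subset of $U'$. The letters $u_i$, $i\in U'$, are independent of $I$ and of each other, each uniform on the $q-1$ letters other than $v_i$. Since $\tau_l=0$, the factor $\bar b_\tau$ is a function of $(w,\omega')$.

Let $a^*(I,z)=E[a_w(u^\sigma)|\omega',I,u_I=z]$, and let $a^*=E[a_w(u^\sigma)|\omega']$ be its average over $z$. Then $\bar a_\sigma=a^*(I,u_I)$ and $\bar a_{\sigma'}=a^*(I,c_I)$. Given $(\omega',I)$, the vectors $u_I$ and $c_I$ have the same uniform law. The left side of (10) is therefore at most

$$2\int|a^*(I,u_I)-a^*|\,\bar b_\tau=2\,\mathcal D(\mathfrak m).$$

Here $\mathfrak m=a_w(u^\sigma)b_w(v^\tau)\,\nu(dw)\mathbb P(d\xi)$. The functional $\mathcal D$ takes the image of a measure under $(w,\omega',I,u_I)$, and returns its $L^1$ distance from the measure obtained by redrawing $u_I$ uniformly. It is subadditive, and at most twice the total mass.

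Split $\mathfrak m$ according to whether $M(u^\sigma,v^\tau)\le\Lambda_k$. The part above the cap has mass $F^+(k)$ and contributes at most $4F^+(k)$. If $F^-(k)>0$, normalize the other part to a probability $\Pi$, with $W$-marginal $\Pi_W$.

Under $\Pi$, the density of $\xi$ relative to $\mathbb P$ is at most $\Lambda_k/F^-(k)$. Given $\xi$, the variable $W$ is drawn by the state step at $(u^\sigma,v^\tau)$. Hence, by (3),

$$\mathrm{KL}(\Pi\,\|\,\Pi_W\otimes\mathbb P)\le H+\log\frac{\Lambda_k}{F^-(k)}=:\Theta.$$

By the chain rule, the conditional law of $u_{U'}$ given $(W,\omega')$ has expected divergence at most $\Theta$ from the uniform law.

The density of $\Pi$ does not depend on which subset of $U'$ is $I$. So $I$ is still uniform given $(W,\omega',u_{U'})$. Han's inequality (Cover and Thomas, 2006, Chapter 17) states that a random $h$-subset of $m$ variables has, on average, at least the fraction $h/m$ of their joint entropy. The conditional law of $u_I$ given $(W,\omega',I)$ thus has expected divergence at most $h\Theta/|U'|\le3h\Theta/n$ from the uniform law. Pinsker's and Jensen's inequalities give $\mathcal D(\Pi)\le\sqrt{6h\Theta/n}$. As $2\sqrt6<5$, this proves (10). The same argument applies with the roles of $a$ and $b$ exchanged.

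*Step 3: a Gram matrix.* Fix $\sigma$ and $\tau$, and let $k=k(\sigma,\tau)$. We can pass from $(\sigma\wedge\tau,\sigma\wedge\tau)$ to $(\sigma,\tau)$ by at most $d$ switches of the kind in Step 2, all at level $k$. The same is true of $(\tau,\sigma)$. Therefore

$$\int|\bar a_\sigma\bar b_\tau-\bar a_\tau\bar b_\sigma|\le2d\,\mathcal E(k).$$

Put $\varphi_\sigma=(\bar a_\sigma\bar b_\sigma)^{1/2}$. Then $\varphi_\sigma\varphi_\tau$ is the geometric mean of $\bar a_\sigma\bar b_\tau$ and $\bar a_\tau\bar b_\sigma$. A geometric mean lies between the minimum and the arithmetic mean, so (9) gives

$$F(k)-d\,\mathcal E(k)\le\int\varphi_\sigma\varphi_\tau\le F(k).$$

Summing over the $4^d$ pairs,

$$0\le\int\Big(\sum_\sigma(-1)^{|\sigma|}\varphi_\sigma\Big)^2\le\sum_{\sigma,\tau}(-1)^{|\sigma|+|\tau|}F(k(\sigma,\tau))+d\,4^d\max_l\mathcal E(s+lh).$$

In the last sum, each block contributes $+1-1-1=-1$ times the identity, plus a shift by $h$. The sum is therefore $\Delta_h^dF(s)$. ∎

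### A.2 Proof of Theorem 1

For (i), truncate the series at a degree $D$ that gives error at most $\epsilon$ on $[0,B]$. Represent $\mathcal L^m$ by $m$ copies.

For (ii), we first show that some difference of $f$ is negative. This is Bernstein's theorem on absolutely monotone functions, and we include the argument because $f$ is arbitrary.

Suppose that $\Delta_t^df(x_0)\ge0$ for all $x_0\ge0$, $t>0$ and $d\ge1$. Fix $B>0$ and put $p_{k,d}=\binom kd\Delta_{B/k}^df(0)\geq0$ for $d\geq0$. By Newton's formula, $\sum_dp_{k,d}=f(B)$. For $x\in[0,1)$ with $kx$ an integer, it also gives

$$f(Bx)=\sum_{d\le k}p_{k,d}\binom{kx}{d}\Big/\binom kd.$$

The ratio of binomial coefficients is at most $x^d$ and tends to $x^d$. Take $k$ along a subsequence of the factorials on which every $p_{k,d}$ converges, say to $p_d$. By dominated convergence, $f(Bx)=\sum_dp_dx^d$ for rational $x\in[0,1)$. Since $f$ is nondecreasing, this holds for all $x\in[0,1)$. As $B$ is arbitrary, we are in case (i).

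In case (ii), then, $\Delta_t^df(x_0)=-\zeta<0$ for some $x_0,t,d$. Take the agreement model with $q=3$ and $n=\lfloor(r-1)/3\rfloor$, and add one state under which $y$ is uniform. By choosing the probability of that state and rescaling the measure on $y$, we obtain $\mathcal L=x_0+tA$.

Set $B=x_0+dt$ and $\epsilon=\zeta/2^{d+1}$. Any admissible $M$ has $\Delta_1^dF(0)\le-\zeta/2$. On levels $0,\dots,d$ it is bounded by $\Lambda=\epsilon+\max_{k\le d}f(x_0+kt)$. The Lemma and (8) give

$$\zeta/2\le5d\,4^d\Lambda\sqrt{(H+1)/n}.$$

Hence $H\ge cr$ for large $r$, with $c$ depending on $f$. ∎

### A.3 Proof of Theorem 2

*Part (i).* By homogeneity, assume that $\sum_xz_x=1$. Then $1\le S_\beta\le r^{1-\beta}$, which settles the case $J<1$. Also $S_{1+\beta}\le1$, so (6) is at most $2$. Since $(1+\beta)(1-\beta)+\beta^2=1$, Hölder's inequality gives $S_{1+\beta}^{1-\beta}S_\beta^\beta\ge1$. Hence (6) is at least

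$$S_{1+\beta}^{1-\beta}\,(r^{\beta-1}S_\beta)^\beta\ge r^{-\beta(1-\beta)}.$$

It has $r^j+r^{j+1}$ states.

*Part (ii).* Rescale so that $A^J\le M\le KA^J$, and put $\rho=(1+H+\log K)/n$. Take $\Lambda_k=Kk^J$ for $k\ge1$, and note that $M=0$ on level zero. The Lemma gives, whenever $s+dh\le n/3$,

$$k^J\le F(k)\le Kk^J,\qquad \Delta_h^dF(s)\ge-5d\,4^d\sqrt{h\rho}\,\max_{0\le l\le d}F(s+lh). \tag{11}$$

The rest of the proof uses only (11).

Let $c_0$ be a small constant depending on $J$. If $\rho>c_0$, then (5) follows from $K\ge1$. Otherwise let $N\ge0$ be the largest integer with $2^N\rho\le c_0$. Since $\rho\ge1/n$, we have $2^{N+j+2}\le n/3$. Write

$$x_i=F(2^i),\qquad \eta_i=\sqrt{2^i\rho},$$

so that $\sum_{i\le N}\eta_i\le4\eta_N\le 4\sqrt{c_0}$. For small $c_0$, the case $d=1$ of (11) gives

$$F(k)\le2F(k')\qquad\text{for }0\le k\le k'\le2^{N+j+2}. \tag{12}$$

*The case $J<1$.* Apply (11) with $d=2$, $s=0$ and $h=2^i$. Using $F(0)=0$ and (12), we get $x_{i+1}(1+320\eta_i)\ge2x_i$ for $i<N$. Therefore $K2^{JN}\ge x_N\ge c2^N$. Since $2^N>c_0/(2\rho)$, this is (5).

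*The case $J>1$.* Let $d=j+2$, let $\mathsf S$ be the shift $(\mathsf Sx)_i=x_{i+1}$, and write

$$\mathsf P(z)=\prod_{m=0}^{j+1}(z-2^m)=\sum_{l=0}^d\pi_lz^l.$$

The functional $\chi\mapsto\sum_l\pi_l\chi(2^l)$ takes the value $\mathsf P(2^m)$ on $\chi(t)=t^m$. This is zero for $m<d$ and positive for $m=d$. The functional is thus a positive multiple of the divided difference at $1,2,4,\dots,2^d$.

A divided difference on a subset of an increasing sequence of nodes is a convex combination of those of the same order on consecutive nodes (de Boor, 2005). So the functional is a nonnegative combination of $\Delta_1^d\chi(s)$, for $1\le s\le2^d-d$. Taking $\chi(t)=F(2^it)$ and using (11) and (12),

$$(\mathsf P(\mathsf S)x)_i\ge-C\eta_i\,x_{i+j+2},\qquad0\le i<N. \tag{13}$$

We compare $x$ with a sum of the two neighboring integer powers. Put

$$\epsilon=2^{-(1-\beta)N},\qquad\psi_i=2^{ji}+\epsilon\,2^{(j+1)i},\qquad\Gamma=\max_{0\le i\le N+j+1}x_i/\psi_i.$$

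Define $z^{(0)}=x$ and $z^{(m+1)}=(\mathsf S-2^m)z^{(m)}$ for $0\le m\le j$. By (11), $|z_0^{(m)}|\le CK$ and $z_N^{(j+1)}\le CK\epsilon\,2^{(j+1)N}$. By (13),

$$z^{(j+1)}_i\le2^{-(j+1)}\big(z^{(j+1)}_{i+1}+C\Gamma\eta_i\psi_i\big),\qquad 0\le i<N.$$

Iterating downward from $N$ and summing two geometric series gives, for $i\le N$,

$$z_i^{(j+1)}\le C(K+\Gamma\eta_N)\,\epsilon\,2^{(j+1)i}+C\Gamma\eta_i2^{ji}.$$

Next we solve upward, using

$$z_i^{(m)}=2^{mi}z_0^{(m)}+\sum_{l<i}2^{m(i-1-l)}z_l^{(m+1)}.$$

For $m=j$, the bound $\sum_{l\le N}\eta_l\le4\eta_N$ yields $z_i^{(j)}\le C(K+\Gamma\eta_N)\psi_i$ for $i\le N$. Each further step $m=j-1,\dots,0$ preserves a bound of this form, because $\psi_i$ grows by a factor of at least $2^j>2^m$ at each step. Thus $x_i\le C(K+\Gamma\eta_N)\psi_i$ for $i\le N$. For $i>N$ we have $x_i\le K2^{Ji}\le K\psi_i$ directly.

It follows that $\Gamma\le C(K+\Gamma\eta_N)$, where $C$ does not depend on $c_0$. For small $c_0$ this gives $\Gamma\le CK$. Finally, at $i=\lfloor(1-\beta)N\rfloor$ we have $\psi_i\le2\cdot2^{ji}$, so that

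$$2^{Ji}\le x_i\le CK2^{ji}.$$

Hence $K\ge c\,2^{\beta(1-\beta)N}\ge c\rho^{-\beta(1-\beta)}$, which is (5).

*Part (iii).* If $K\le n$ then $1+H_0+\log K\le3H_0$, and the lower bound follows from (5). If $K>n$ it is trivial.

For the upper bound, split the positions into $G=\lceil n/m\rceil$ groups of size at most $m$. Let $A_1,\dots,A_G$ be the numbers of agreements in the groups. The function $\sum_lA_l^p$ has an augmentation with at most $G3^m$ states, in which $W$ names a group and the letters of $\theta$ in it. Use these functions for $S_p$ in part (i), with $G$ in place of $r$ and $A$ in place of $\mathcal L$. The result has ratio $2G^\gamma$ and at most $2(3n)^jG3^m$ states. The choice $m=\lfloor H_0/4\rfloor$ gives information at most $H_0$ and $G\le16n/H_0$. ∎

### A.4 Proof of Theorem 3

For a uniform pair of strings, $A$ is binomial with parameters $n$ and $1/n$. So $Z=EA^J$ lies between $c$ and $C$. With $d=j+2$, each of the levels $0,\dots,d$ has probability at least $c$ for large $n$. Put $M_0=A^J/Z$.

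In case (i), rescale $M$ to have average one. In case (ii), rescale it to have average one over $\theta$ for each $y$, a property that $M_0$ also has. In both cases $E|M-M_0|\le2\epsilon$. The average of $|M-M_0|$ on each level $k\le d$ is then at most $C\epsilon$.

Take $\Lambda_k=2d^J/Z$. Where $M>\Lambda_k$ on these levels, we have $M\le2|M-M_0|$, so $F^+(k)\le C\epsilon$. The derivative of order $d$ of $x^J$ is negative on $(0,\infty)$. By the mean value theorem for differences, $\Delta_1^dF(0)\le-c+C\epsilon$. The Lemma and (8) now give

$$c\le C\epsilon+C\sqrt{(H+1)/n}.$$

For small $\epsilon$ and large $n$, this implies $H\ge cn$. ∎

### A.5 Proof of Proposition 1

We may assume that $m\ge2N$ and $\alpha\le1/2$, since otherwise the bound is trivial. Let $\mathcal B=\{g>m\lambda(P)\}$ and $p=P(\mathcal B)\le1/m$. For $0<t\le m/2$, let $P_t$ have density $t$ on $\mathcal B$ and $b_t=(1-tp)/(1-p)$ elsewhere, relative to $P$. Let $Q$ be the probability proportional to $\Phi\,dP^{\otimes N}$, and let $k$ count the paths in $\mathcal B$. Applying (7) to $P_t$ and to $P$,

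$$E_Q\big[t^kb_t^{N-k}\big]\le K\big(t(1-\alpha)+\alpha b_t\big)^J.$$

For $t\le1$ we have $1\le b_t\le2$, so $t^jQ(k\le j)\le K(t+2\alpha)^J$. Take $t=2\alpha$, or let $t\to0$ if $\alpha=0$. This gives $Q(k\le j)\le K2^J(2\alpha)^\beta$.

For $t=m/(2N)\ge1$ we have $b_t\le1$ and $b_t^N\ge(1-\tfrac1{2N})^N\ge\tfrac12$. So $\tfrac12t^{j+1}Q(k>j)\le Kt^J$. Adding the two bounds proves the result. ∎

### A.6 Proof of Corollary 2

Let $n=\lfloor r/3\rfloor$, and label $3n$ of the assets by a position and one of three letters. For a string $u$, give intensity $\bar\lambda/n$ to each asset $(i,u_i)$ and zero to the others. For a string $v$, give return $t$ to each asset $(i,v_i)$ and zero to the others. On these parameters and data, $\mathcal L$ is proportional to

$$A+\frac{(n-A)\,\ell(0)+n(1-\bar\lambda)/\bar\lambda}{\ell(t)}.$$

This depends only on $A$, and it tends to $A$ as $t\to\infty$, because $\ell(t)\to\infty$.

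Restricting an augmentation to these pairs does not increase $H$. Rescale it to lie between the $J$th power of the displayed quantity and $K$ times that power, and use the upper bound as the cap. The Lemma then gives the second inequality in (11) for the level averages $F_t$. Along a subsequence, $F_t$ converges to a function $F$ that satisfies all of (11). The argument of A.3 yields (5), and $n\ge r/5$. ∎
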